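# Multiuser Diversity from Rate Predictors That Converge to the Average Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A TDM gradient scheduler that predicts rates with a long-memory IIR filter seems to know only the average rates. It is shown that such a scheduler can nevertheless obtain a multiuser diversity gain. We take marginal utilities proportional to $w^{-\beta}$ and bounded, positive, stationary ergodic rates that are not all proportional to one another. In the limit where slots are short and both the predictor's memory and the throughput window are long relative to the fading, every user receives a common multiple of its average-rate optimum. The multiple exceeds one exactly when the predictor's step size exceeds $\beta$ times the step size of the throughput average. For proportional fairness on symmetric two-level channels, a suitable ratio of step sizes recovers the entire gain of perfect channel knowledge, with two users or asymptotically with many independent users.

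## 1 Introduction

Opportunistic schedulers gain throughput by serving users when their channels are good. The rates on which they act are often filtered versions of past measurements. One expects the gain to disappear as the memory of the filter grows, since the filter output then tends to a constant. This paper asks whether it does.

In [1] Agrawal and Subramanian analyse gradient schedulers through a mean ODE under several kinds of feedback. For a scheduler that knows only the average rates, their ODE leads to the best point $w^\circ$ of a simplex. They also propose an IIR rate predictor [1, Section 5.4], but do not determine its throughput. In [2] convergence of proportionally fair sharing is proved using a continuous, monotone mean ODE, and in [3] optimality of the gradient algorithm is proved for known current rates. The authors of [4] study the losses caused by trusting poor predictions. With a constant predictor the scheduling rule is discontinuous, and the general theory of such recursions gives a differential inclusion [5, 6]. For a correlated channel, the inclusion that allows every way of breaking ties has a whole segment of rest points, so it does not determine the throughput.

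We determine the throughput when the predictor and the throughput average have comparable long memories and the slots are short. First, we show that the predictor tends to the average rates while the throughput tends, in the sense of long-run averages, to $\theta(\kappa)w^\circ$. Here $\kappa$ is a normalised ratio of the two step sizes. Next, we prove that $\theta(\kappa)-1$ has the sign of $\kappa-1$ for every channel satisfying the assumptions of Section 2. We find $\theta$ in closed form on an interval extending beyond this threshold. When the users' normalised rates are almost surely distinct, the gain $\theta(\kappa)-1$ for $d$ users is asymptotic to $(d-1)/\kappa$ for large $\kappa$, whatever the channel law. Finally, we compute the limit for many independent, statistically identical users under proportional fairness, and exhibit two-level channels on which the full diversity gain is attained.

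Some of the tools are familiar. Averaging over a fast process that lives at a discontinuity is the method of [7]. Growth rates of monotone systems are obtained from subadditivity in [8]. Harmonic means are well known in equal-throughput sharing [9].

## 2 The Model

There are $d\ge2$ users, and one is served in each slot. Let $R_i(t)$, $t\in\mathbb R$, be the rate available to user $i$. Put $\bar R_i=ER_i(0)$ and $r_i=R_i/\bar R_i$. We assume the following throughout.

**B1.** The process $r=(r_1,\dots,r_d)$ is stationary and ergodic, has right-continuous paths, and takes values in $(0,K]^d$ for some constant $K$.

**B2.** $P(r_1(0)=\dots=r_d(0))<1$.

The users need not be independent. The utilities satisfy $U_i'(w)=\lambda_iw^{-\beta}$ with $\lambda_i,\beta>0$. The maximiser of $\sum_iU_i(w_i)$ over the simplex $\{w\ge0:\sum_iw_i/\bar R_i\le1\}$ is
$$w_i^\circ=p_i\bar R_i,\qquad p_i\propto(\lambda_i\bar R_i^{1-\beta})^{1/\beta},\qquad \sum_ip_i=1 .$$
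Write $p_*=\min_ip_i$. *Proportional fairness* is the case $\beta=1$ with equal $\lambda_i$, in which $p_i=1/d$.

Slots have length $h$, and the rate of user $i$ in slot $k$ is $R_{k,i}=h^{-1}\int_{kh}^{(k+1)h}R_i(t)\,dt$. The scheduler with IIR prediction is
$$i_k\in\arg\max_i\,U_i'(W_{k,i})\hat R_{k,i},\tag{1}$$
$$W_{k+1,i}=W_{k,i}+\mu\,(R_{k,i}1_{\{i_k=i\}}-W_{k,i}),\tag{2}$$
$$\hat R_{k+1,i}=\alpha\hat R_{k,i}+(1-\alpha)R_{k,i}.\tag{3}$$
Ties are broken arbitrarily, and $W_{0,i},\hat R_{0,i}\in(0,K\bar R_i]$ are arbitrary. We fix $\kappa>0$, set
$$\mu=\varepsilon h,\qquad 1-\alpha=\kappa\beta\mu,\tag{4}$$
and let $h$ and $\varepsilon$ tend to zero in any manner.

We write $|\cdot|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. We put $\langle f\rangle=\lim_{t\to\infty}t^{-1}\int_0^tf$, and write $\langle f\rangle^*$ for the corresponding upper limit. We shall often use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

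## 3 A Fluid Scheduling Algorithm

For $t\in[kh,(k+1)h)$ put $[t]=kh$ and $\tilde q_i(t)=1_{\{i_k=i\}}$. Interpolate $z_i(kh)=W_{k,i}/w_i^\circ$ and $y_i(kh)=\hat R_{k,i}/\bar R_i$ by
$$\dot z_i=\varepsilon\big(r_i\tilde q_i/p_i-z_i([t])\big),\qquad \dot y_i=\kappa\beta\varepsilon\big(r_i-y_i([t])\big).\tag{5}$$
These equations reproduce (2) and (3) exactly. Since $U_i'(w_i^\circ)\bar R_i$ does not depend on $i$, rule (1) serves a user minimising $z_iy_i^{-1/\beta}$.

For motivation, suppose that $y\approx\mathbf 1$ and $z\approx u\mathbf 1$. Then
$$\frac1\varepsilon\frac d{dt}\big(z_iy_i^{-1/\beta}\big)\approx r_i(\tilde q_i/p_i-\kappa u)+(\kappa-1)u .$$
The last term is common to all users and does not affect the decisions. The predictor is nearly constant, but its derivative contains the current rate. Because the scheduler keeps the indices nearly equal, that derivative influences who is served.

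This suggests the following definition. Let $\mathcal P_T$ be the set of measurable paths $r:[0,T]\to(0,K]^d$, with the $L^1$ metric. For $\rho,\delta\ge0$, a *$\delta$-solution* consists of a Lipschitz path $S$ in $\mathbb R^d$ and a measurable path $q$ of probability vectors such that, almost everywhere,
$$\dot S_i=r_i(q_i/p_i-\rho),\qquad q_i>0\ \Rightarrow\ S_i\le\min_jS_j+\delta .\tag{6}$$
A *solution* is a $0$-solution. For $\rho\le\rho_1$, all coordinates have speed at most $L=K(1/p_*+\rho_1)$.

**Proposition 3.1** *(a) For each $r\in\mathcal P_T$, $\rho\ge0$ and initial value there is a unique solution, and $S$ depends continuously on these data.*

*(b) If $S,S'$ are solutions for the same $r$ with parameters $\rho,\rho'$, then $D=S'-S$ satisfies*
$$\min_jD_j(0)-K|\rho-\rho'|t\ \le\ D_i(t)\ \le\ \max_jD_j(0)+K|\rho-\rho'|t .\tag{7}$$

*(c) Given $\rho_1,\zeta>0$ and a compact set $\mathcal K\subset\mathcal P_T$, there is $\delta>0$ with the following property. Every $\delta$-solution $\tilde S$ with $r\in\mathcal K$, $\rho\le\rho_1$ and any initial value satisfies $|\tilde S(T)-S(T)|\le\zeta$, where $S$ is the solution with the same data.*

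The proof rests on an elementary lemma. Write $f(A)=\sum_{j\in A}f_j$.

**Lemma 3.1** *Let $f,f'\in\mathbb R_+^d$ be supported on the minimal coordinates of $x,x'\in\mathbb R^d$ respectively, with $\sum_jf_j\le\sum_jf'_j$. Then $f(A)\le f'(A)$ for every set of the form $A=\{j:x'_j-x_j\le\ell\}$.*

**Proof:** We may suppose that $f_j>0$ for some $j\in A$. If $f'_i>0$, then $x'_i\le x'_j$ and $x_i\ge x_j$, so $i\in A$. Hence $A$ carries all the mass of $f'$. ∎

**Proof of Proposition 3.1:** Apply the lemma to $q,q'$ with $A=\arg\min_jD_j(t)$. Some $j\in A$ has $q'_j\ge q_j$, so $\frac d{dt}\min_iD_i=\dot D_j\ge-K|\rho-\rho'|$ almost everywhere. By symmetry this proves (b). It also gives uniqueness of $S$, and hence of $q$ up to null sets.

Next, consider $\delta_n$-solutions $(S^n,q^n)$ whose data converge, with $\delta_n\to0$. Along a subsequence $q^n\to q$ weak-$*$ in $L^\infty$. Since $r^n\to r$ in $L^1$, the paths $S^n$ converge uniformly to a path $S$ satisfying the differential equation in (6). The bound
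$$\int_0^T\sum_iq_i^n\,(S_i^n-\min_jS_j^n)\,dt\le\delta_nT$$
passes to the limit, so $(S,q)$ is a solution. With uniqueness, this gives continuity. It also gives existence: serving, on each interval of length $1/n$, a user that is minimal at the start of that interval produces a $(2L/n)$-solution.

Suppose that (c) fails along a sequence $\delta_n\to0$ with $\delta_n\le1$. Translate the initial values so that their smallest coordinate is $0$. A coordinate starting at or above $2LT+2$ is never served and never minimal. We may therefore lower its initial value to $2LT+2$ in both $\tilde S^n$ and $S^n$ without changing their difference. The data now lie in a compact set. Along a subsequence, $\tilde S^n$ and $S^n$ converge to solutions with the same data, contradicting uniqueness. ∎

We now drive (6) by the random channel.

**Proposition 3.2** *There is a deterministic $(K+1)$-Lipschitz function $g:[0,\infty)\to[0,K]$ such that almost surely, for every $i$, the solutions started from $0$ satisfy*
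$$S_i(t)/t\to g(\rho)-\rho,\qquad \langle r_iq_i\rangle=p_i\,g(\rho).\tag{8}$$
*The first limit is uniform for $\rho$ in bounded sets.*

**Proof:** Fix $\rho$. Let $Z(s,t)$ be the smallest coordinate at time $t$ of the solution started from $0$ at time $s$. By (7),
$$Z(s,t')\ge Z(s,t)+Z(t,t')\qquad(s\le t\le t').$$
Kingman's theorem [10] states that $Z(0,n)/n$ converges almost surely for a stationary superadditive array with $|Z(s,t)|\le L(t-s)$. As $Z(0,\cdot)$ is Lipschitz, $Z(0,t)/t$ has the same limit $\Lambda$. By (7), $|Z(0,t)-Z(s,t)|\le Ls$, so $\Lambda$ is shift invariant and hence constant. Also $\Lambda\ge-\rho$, because $\dot S_i\ge-\rho r_i$.

Let $\sigma\in[0,t]$ be the last time up to $t$ at which user $i$ is minimal. This user is not served on $(\sigma,t]$, so
$$Z(0,t)\le S_i(t)=Z(0,\sigma)-\rho\int_\sigma^tr_i=\Lambda\sigma-\rho(t-\sigma)+o(t)\le\Lambda t+o(t).$$
Thus $S_i(t)/t\to\Lambda$. Set $g(\rho)=\Lambda+\rho$. Integrating (6) gives the second limit in (8), and so $g=\langle\sum_ir_iq_i\rangle\in[0,K]$. The Lipschitz bound follows from (7). So does the uniformity, on using a countable dense set of values of $\rho$. ∎

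**Proposition 3.3** *The function $g(\rho)/\rho$ is strictly decreasing on $(0,\infty)$.*

**Proof:** Let $0<\rho'<\rho$ and $a=\rho/\rho'$. For the corresponding solutions started from $0$, put $D=aS'-S$. Then
$$\dot D_j=r_j(aq'_j-q_j)/p_j,\qquad D_j(t)/t\to\Delta:=ag(\rho')-g(\rho).$$
We must show that $\Delta>0$. By Lemma 3.1, at almost every time,
$$\sum_{j:\,D_j\le\ell}\frac{p_j}{r_j}\dot D_j\ge0\quad\text{for all }\ell,\qquad\quad \sum_{j}\frac{p_j}{r_j}\dot D_j=a-1.\tag{9}$$
Let $D_{(1)}\le\dots\le D_{(d)}$ be the ordered coordinates, and let $v_n=\dot D_{(n)}$. Then $\langle v_n\rangle=\Delta$ and $|v_n|\le aK/p_*$. Almost everywhere, $v_n=\dot D_j$ whenever $D_j=D_{(n)}$.

Suppose that $\Delta\le0$. We show by induction on $n$ that $\langle|v_n|\rangle=0$. At times when $\min_jr_j\ge\gamma>0$, inequality (9) with $\ell=D_{(n)}$ gives
$$\frac{p_*}K\,v_n^-\le\frac1\gamma\sum_{m<n}v_m^+ .$$
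The right side has time average zero by the induction hypothesis; for $n=1$ it is an empty sum. Hence $\langle v_n^-\rangle^*\le(aK/p_*)\,P(\min_jr_j(0)<\gamma)$. Letting $\gamma\to0$ gives $\langle v_n^-\rangle=0$. Then $\langle v_n^+\rangle=\Delta\le0$, which completes the induction.

But the equality in (9) gives $\sum_n|v_n|\ge(a-1)\min_jr_j$, and the right side has a positive time average. This is a contradiction. ∎

Let $H=(\sum_ip_i/r_i)^{-1}$ and $\bar H=EH(0)$. By B2 and the inequality of harmonic and arithmetic means, $0<\bar H<1$. The only vector $q$ with unit sum that makes all the $\dot S_i$ equal is
$$q_i=p_i\big(\rho+(1-\rho)H/r_i\big),\qquad\text{for which}\quad\dot S_i=(1-\rho)H.\tag{10}$$
For $\rho\le1$ this vector is nonnegative, so it gives the solution started from $0$. In particular, $g(0)=\bar H$ and $g(1)=1$.

It follows that $g(\rho)/\rho$ decreases continuously from $\infty$ to $0$. We may therefore define $\theta=\theta(\kappa)>0$ as the unique root of
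$$g(\kappa\theta)=\theta .\tag{11}$$

**Remark:** Three consequences are worth recording.

1. For $u\ge0$, the function $G(u):=g(\kappa u)-u$ has the sign of $\theta-u$.
2. The value $\rho=\kappa\theta(\kappa)$ is continuous and strictly increasing in $\kappa$, and equals $1$ at $\kappa=1$.
3. Replacing $r(t)$ by $r(vt)$ replaces $S(t)$ by $S(vt)/v$. Thus $\theta$ does not depend on the speed of the fading.

## 4 Analysis of the constant step-size case

**Theorem 4.1** *Assume B1–B2 and fix $\kappa>0$. For every $\delta_0>0$ and all sufficiently small $h$ and $\varepsilon$, the algorithm (1)–(4) satisfies, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\Big(|\hat R_k-\bar R|+|W_k-\theta(\kappa)w^\circ|\Big)\le\delta_0 .$$

Summing (2) shows that $n^{-1}\sum_{k<n}(R_{k,i}1_{\{i_k=i\}}-W_{k,i})\to0$. The theorem therefore also describes the throughput actually delivered.

**Proof:** The constants $C$, and those in $O(\cdot)$, depend only on $d,K,p,\beta,\kappa$. Take $h,\varepsilon,\mu$ and $1-\alpha$ less than $1$. Then $0<z_i\le K/p_i$ and $0<y_i\le K$, and both are $C\varepsilon$-Lipschitz. It is enough to show that $\langle|y-\mathbf 1|\rangle^*$ and $\langle|z-\theta\mathbf 1|\rangle^*$ are small. Write $\bar r_i(t)=T^{-1}\int_t^{t+T}r_i$. We shall twice use that $V(t+T)-V(t)$ has time average zero when $V$ is bounded.

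*Step 1: the predictor.* For $T\ge1$, (5) gives
$$y_i(t+T)-y_i(t)=\kappa\beta\varepsilon T\big(\bar r_i(t)-y_i(t)\big)+O(\varepsilon^2T^2).$$
With $V=(y_i-1)^2$, it follows that
$$V(t+T)-V(t)\le2\kappa\beta\varepsilon T\big(-V(t)+C|\bar r_i(t)-1|+C\varepsilon T\big).$$
Hence $\langle V\rangle^*\le CE|\bar r_i(0)-1|+C\varepsilon T$ almost surely. Take $T=\varepsilon^{-1/2}$ and apply the mean ergodic theorem. We obtain a deterministic $\omega(\varepsilon)\to0$ such that
$$\langle|y-\mathbf 1|^2\rangle^*\le\omega(\varepsilon)\quad\text{almost surely.}\tag{12}$$

*Step 2: good times.* Put $u_i=z_i\max(y_i,1/2)^{-1/\beta}$. These functions take values in $[0,\bar u]$, where $\bar u=2^{1/\beta}K/p_*$, and are $C_0\varepsilon$-Lipschitz for a constant $C_0$. Let $\rho_1=\kappa\bar u$.

Fix $\zeta\in(0,1)$. By Proposition 3.2 and the ergodic theorem, we can choose a new $T\ge1$, independent of $h$ and $\varepsilon$, such that with probability greater than $1-\zeta$,
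$$|\bar r_i(0)-1|\le\zeta,\qquad|S_i(T)/T-g(\rho)+\rho|\le\zeta\qquad\text{for all }i\text{ and all }\rho\le\rho_1 .\tag{13}$$
Here $S$ starts from $0$. By inner regularity of Borel probability measures on $L^1$, there is a compact set $\mathcal K\subset\mathcal P_T$ of paths satisfying (13) that has probability greater than $1-\zeta$. Take $\delta$ from Proposition 3.1(c).

Choose $\xi>0$ small, and then $h,\varepsilon$ small. Precisely, we require that $\omega(\varepsilon)\le\zeta\xi^2$, and that each of the finitely many errors $O(T\xi+\varepsilon T^2+h)$ below is at most $\min(\delta,\zeta,1/4)$.

Call $t$ *good* if $r(t+\cdot)|_{[0,T]}\in\mathcal K$ and $|y(t)-\mathbf 1|\le\xi$. By (12) and the ergodic theorem, the remaining times have upper density at most $2\zeta$ almost surely.

*Step 3: the drift at a good time.* Let $t$ be good. On $[[t],t+T]$ we have $y_i=1+O(\xi+\varepsilon T)>1/2$. Each decision made in this interval therefore selects a minimiser of $u$. Differentiating $u_i=z_iy_i^{-1/\beta}$ by means of (5) gives, for $0\le s\le T$,
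$$\frac{u_i(t+s)-u_i(t)}\varepsilon=\int_t^{t+s}r_i\Big(\frac{\tilde q_i}{p_i}-\kappa u_i(t)\Big)+(\kappa-1)u_i(t)s+O(T\xi+\varepsilon T^2).\tag{14}$$

Let $m=\min_iu_i(t)$, $M=\max_iu_i(t)$ and $B=2(C_0+L)T+1$. Call user $i$ *low* if $u_i(t)\le m+B\varepsilon$. Put $\rho=\kappa m$ and
$$\tilde S_i(s)=\frac{u_i(t)-m}\varepsilon+\int_t^{t+s}r_i(\tilde q_i/p_i-\rho).$$
By the choice of $B$, a user that is not low is not served during $[t,t+T]$, and is minimal neither for $u$ nor for $\tilde S$ there. For a low user, (14) becomes
$$\frac{u_i(t+s)-m}\varepsilon=\tilde S_i(s)+(\kappa-1)ms+O(T\xi+\varepsilon T^2).\tag{15}$$
The user being served minimised $u$ at most $h$ time units earlier, so it is within $2C_0h$ of the minimum of $u/\varepsilon$. By (15), $\tilde S$ is a $\delta$-solution.

The initial coordinates of $\tilde S$ lie in $[0,(M-m)/\varepsilon]$. Proposition 3.1(c), (7) and (13) therefore give
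$$T(g(\rho)-\rho-2\zeta)\le\tilde S_i(T)\le\frac{M-m}\varepsilon+T(g(\rho)-\rho+2\zeta).$$
Since $g(\rho)-\rho+(\kappa-1)m=G(m)$, every low user satisfies
$$m+\varepsilon T(G(m)-3\zeta)\le u_i(t+T)\le M+\varepsilon T(G(m)+3\zeta).\tag{16}$$

We deduce that
$$\min_iu_i(t+T)\ge m+\varepsilon T(G(m)-C\zeta),\qquad\max_iu_i(t+T)\le M+\varepsilon T(G(M)+C\zeta).\tag{17}$$
The first bound holds because the minimum is attained by a low user. For the second, let $i$ attain the maximum at time $t+T$. If $i$ is low, the Lipschitz bound forces $M-m\le2B\varepsilon$. Then $G(m)=G(M)+O(\varepsilon T)$, and (16) applies. If $i$ is not low, it is not served, and (13) and (14) give
$$u_i(t+T)\le(1-\varepsilon T)u_i(t)+C\zeta\varepsilon T\le M+\varepsilon T(-M+C\zeta).$$
This suffices because $G(M)\ge-M$.

*Step 4: a Lyapunov function.* Now regard $m$ and $M$ as functions of time, and put
$$V=((\theta-m)^+)^2+((M-\theta)^+)^2,\qquad\Psi=(\theta-m)^+G(m)-(M-\theta)^+G(M).$$
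Using (17) at good times and the Lipschitz bound at other times, we get
$$V(t+T)-V(t)\le2\varepsilon T\big(-\Psi(t)+C\zeta+C\,1_{\{t\text{ is not good}\}}\big).$$
Hence $\langle\Psi\rangle^*\le C\zeta$ almost surely.

As a function of $u\in[0,\bar u]^d$, $\Psi$ is continuous and nonnegative, and it vanishes only at $\theta\mathbf 1$. For every $\gamma>0$ there is thus a constant $N_\gamma$, independent of $\zeta$, such that $|u-\theta\mathbf 1|\le\gamma+N_\gamma\Psi$. Also $|z-u|\le C|y-\mathbf 1|$. Choosing first $\gamma$ and then $\zeta$ small, and using (12), proves the theorem. ∎

**Remark:** Correlation between slots is essential. If the slot rates were i.i.d., $i_k$ would be independent of $R_k$, and $\sum_iW_{k,i}/\bar R_i$ would have long-run average $1$ for all step sizes.

## 5 Solution of the Fixed-Point Equation

Throughout this section $\rho=\kappa\theta$, so that $g(\rho)=\theta$. Only minimal users are served in (6), so $\frac d{dt}\min_jS_j=\sum_iq_i\dot S_i$ almost everywhere. Averaging this equality and using (8) gives the identity
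$$\Big\langle\sum_i\frac{r_iq_i^2}{p_i}\Big\rangle=\theta-\rho+\rho\theta .\tag{18}$$

### 5.1 The threshold

**Theorem 5.1** *Under B1–B2, $\theta(\kappa)-1$ has the sign of $\kappa-1$. Thus, in the limit of Theorem 4.1, every user receives more than $w_i^\circ$ if $1-\alpha>\beta\mu$, and less than $w_i^\circ$ if $1-\alpha<\beta\mu$.*

**Proof:** Let $\chi=\sum_ir_i(q_i-p_i)^2/p_i$. Expanding the square and using (8) and (18) gives
$$\langle\chi\rangle=(\theta-\rho+\rho\theta)-2\theta+1=(\rho-1)(\theta-1).$$
If some $q_i$ vanishes, then $\chi\ge\min_ip_ir_i$. Almost everywhere on the set where no $q_i$ vanishes, all the $\dot S_i$ agree. There (10) holds, and $\chi=(\rho-1)^2(\sum_ip_ir_i-H)$. Therefore
$$(\rho-1)(\theta-1)\ge E\min\Big\{\min_ip_ir_i,\ (\rho-1)^2\Big(\sum_ip_ir_i-H\Big)\Big\}.$$
By B2 the right side is positive when $\rho\ne1$. Finally, $\rho-1$ has the sign of $\kappa-1$, and $\theta(1)=1$. ∎

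### 5.2 A closed form extending beyond the threshold

Let $b=\operatorname{ess\,inf}\,\min_ir_i(0)/H(0)$. Then $b\ge p_*$, since $r_i/H\ge p_i$, and $b<1$ by B2. Put $\kappa_0=1/(1-b\bar H)$, which exceeds $1$.

**Proposition 5.1** *For $0<\kappa\le\kappa_0$,*
$$\theta(\kappa)=\frac{\bar H}{1-\kappa(1-\bar H)} .$$

**Proof:** The vector (10) is nonnegative for $\rho\le1/(1-b)$. On this range it gives the solution started from $0$, so $g(\rho)=\rho+(1-\rho)\bar H$. At the right endpoint, $g(\rho)/\rho=1-b\bar H=1/\kappa_0$. For $\kappa\le\kappa_0$, Proposition 3.3 shows that $\kappa\theta$ lies in this range, where (11) is a linear equation. ∎

For comparison, the TDM rate region with perfect channel knowledge consists of the vectors dominated by $(E[R_i\pi_i(r)])_i$, where $\pi(r)$ is a probability vector. Every point of this region satisfies
$$\sum_iw_i/\bar R_i\le E\max_ir_i .\tag{19}$$

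**Corollary 5.1** *Consider proportional fairness with $d=2$, and let $r_1,r_2$ take values in the same set $\{r_-,r_+\}$, where $r_-<r_+$. Then $\theta(\kappa_0)=E\max(r_1,r_2)$, and $\theta(\kappa_0)w^\circ$ is the proportionally fair point of the TDM region with perfect channel knowledge.*

**Proof:** The value $b$ is attained whenever $r_1\ne r_2$. At $\rho=1/(1-b)$, formula (10) then gives nothing to the user with the lower rate. Hence $\theta=E\max(r_1,r_2)$. The allocation (10) is a function of the current rates, so by (8) the point $\theta w^\circ$ belongs to the region. It maximises $w_1w_2$ subject to (19). ∎

### 5.3 Large ratios of the step sizes

**Proposition 5.2** *For $\kappa\ge1$,*
$$0\le d-1-\kappa(\theta(\kappa)-1)\le\frac K{p_*}\,P\Big(\min_{i\ne j}|r_i(0)-r_j(0)|\le\frac K{p_*\kappa}\Big).$$
*In particular, if $r_1(0),\dots,r_d(0)$ are almost surely distinct, then*
$$\theta(\kappa)=1+\frac{d-1}\kappa+o(1/\kappa)\qquad(\kappa\to\infty).$$

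**Proof:** By (8) and (18),
$$\Big\langle\sum_i\frac{r_iq_i(1-q_i)}{p_i}\Big\rangle=d\theta-(\theta-\rho+\rho\theta)=\theta\,\big(d-1-\kappa(\theta-1)\big).$$
The integrand lies in $[0,K/p_*]$ and vanishes unless $q_i,q_j>0$ for some $i\ne j$. Almost everywhere on that set $\dot S_i=\dot S_j$, which gives
$$\rho|r_i-r_j|=|r_iq_i/p_i-r_jq_j/p_j|\le K/p_* .$$
Since $\theta\ge1$ and $\rho\ge\kappa$, the ergodic theorem completes the proof. ∎

## 6 Analysis of the many-user case

Consider proportional fairness, and let $r_1,r_2,\dots$ be independent copies of one scalar process, denoted by $r$ in this section. Assume that B1–B2 hold for every $d\ge2$, and write $\theta_d$ for the factor with $d$ users. For $0<c<1$ let
$$Q^c(t)=\sup_{s\le t}\int_s^t(c-r),\qquad f^c=(1-c/r)^+\,1_{\{Q^c=0\}} .$$
The process $Q^c$ is the stationary fluid queue of Loynes [11] with input rate $c$ and service rate $r$. It is finite because $Er=1>c$.

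**Theorem 6.1** *For $\kappa>1$ and $c=1-1/\kappa$,*
$$\lim_{d\to\infty}\theta_d(\kappa)=\frac{E[rf^c]}{E[f^c]} .$$

**Proof:** The path $Q^c$ is Lipschitz. Almost everywhere $\dot Q^c\ge c-r$, with equality where $Q^c>0$, while $\dot Q^c=0$ where $Q^c=0$. Hence $\dot Q^c=c-r+rf^c$. A bounded increment of a stationary process has mean zero, as one sees by truncating the process. Thus $E[rf^c]=1-c$, and $\phi(c):=Ef^c$ is positive.

For $c<c'$ we have $f^c\ge f^{c'}$, and both vanish where $r\le c$. It follows that $0\le\phi(c)-\phi(c')\le(c'-c)/c$, so $\phi$ is continuous. With $\rho_d=\kappa\theta_d\ge1$, it remains to prove that $1/\rho_d\to\phi(c)$.

Let $(S,q)$ be the solution started from $0$ with parameter $\rho_d$. Put $X=S/\rho_d$ and $a=(d/\rho_d)\,q$. For $c'\in(0,1)$, let $Q_i^{c'}$ and $f_i=f_i^{c'}$ be built from $r_i$, and put $Y_i(t)=Q_i^{c'}(t)-c't$. Then
$$\dot X_i=r_i(a_i-1),\quad X_i(t)/t\to-c,\qquad\quad\dot Y_i=r_i(f_i-1),\quad Y_i(t)/t\to-c' .$$
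The vectors $a$ and $f$ are supported on the minimal coordinates of $X$ and $Y$ respectively.

Let $\bar f=d^{-1}\sum_if_i$. At almost every time with $\bar f\le1/\rho_d$, Lemma 3.1 shows that $\min_i(X_i-Y_i)$ has nonnegative derivative, as in the proof of (7). At other times its derivative is at least $-Kd$. Taking time averages, and then exchanging $X$ and $Y$, gives
$$c-c'\le Kd\,P(\bar f>1/\rho_d),\qquad c'-c\le Kd\,P(\bar f<1/\rho_d).$$
The variables $f_i(0)$ are independent and lie in $[0,1]$, so Hoeffding's inequality gives $P(|\bar f-\phi(c')|\ge\zeta)\le2e^{-2d\zeta^2}$. Therefore $\limsup_d1/\rho_d\le\phi(c')$ for every $c'<c$, and $\liminf_d1/\rho_d\ge\phi(c')$ for every $c'>c$. Now let $c'\to c$. ∎

**Corollary 6.1** *If $r$ takes two values $r_-<r_+$, then $\theta_d(\kappa)\to r_+$ for every fixed $\kappa\ge1/(1-r_-)$.*

**Proof:** Here $c\ge r_-$, so $f^c$ vanishes unless $r=r_+$. ∎

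**Remark:** By (19), no TDM scheduler can give all users a factor larger than $r_+$, even with perfect channel knowledge. With many users the full gain thus needs no fine tuning of $\kappa$.

## 7 Examples and comparison with the ODE

We use the two scenarios of [1, Section 8]. In place of i.i.d. states, we take any right-continuous stationary ergodic process $\eta(t)$ in $(0,1)$ with a uniform marginal.

In the first scenario $R_1=1-\eta$, $R_2=\eta$, and the utilities are logarithmic. The ODE analysis of [1] gives each user $1/4$ with average rates and $3/8$ with current rates. Here $H=4\eta(1-\eta)$, so $\bar H=2/3$, $b=1/2$ and $\kappa_0=3/2$. The limiting throughput of each user under IIR prediction is
$$\frac1{6-2\kappa}\quad(0<\kappa\le3/2),\qquad\qquad\frac14+\frac1{4\kappa}+O(\kappa^{-2})\quad(\kappa\to\infty).$$
It equals $1/5$ at $\kappa=1/2$ and $1/3$ at $\kappa=3/2$. The latter is two thirds of the way from average-rate knowledge to perfect knowledge. By Propositions 5.1 and 5.2, every best value of $\kappa$ lies in $[3/2,3]$.

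In the second scenario $R_2=\eta/2$, and the utilities are square roots. Now $\beta=1/2$, so the threshold is at $1-\alpha=\mu/2$. We have $p=(2/3,1/3)$, $w^\circ=(1/3,1/12)$ and $H=6\eta(1-\eta)/(1+\eta)$. Hence $\bar H=9-12\ln2$ and $b=1/3$. At $\kappa_0=1/(4\ln2-2)\approx1.29$, both users gain the factor $6\ln2-3\approx1.16$.

## 8 Conclusions

A predictor that converges to the average rates need not behave like the average rates. For power-law utilities, short slots and long comparable memories, the ratio of the two step sizes decides whether all users gain or all users lose. The threshold $1-\alpha=\beta\mu$ is the same for every channel satisfying B1–B2. For a fixed number of users and $\kappa>\kappa_0$, equation (11) determines the throughput, but we have no general closed form for it or for the best $\kappa$. The case of a fixed slot length also remains open.
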